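# The Vector Poisson Channel: Where Must the Conditional Mean Be Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dytso, Fauß and Poor showed that a non-degenerate prior is a product of gamma distributions if its conditional mean in vector Poisson noise is linear at every count vector. This paper determines how much of that hypothesis is needed. The first result shows that, in every dimension, linearity at one suitably chosen point of each even total count is enough. Errors that are $O(\epsilon^{|y|}/y!)$ for every $\epsilon>0$ are allowed away from the origin, and degenerate priors are classified as well. The second result shows that the first is sharp. A set $T$ of total counts can replace the even numbers if and only if $0\in T$ and $\int_1^\infty r^{-2}\exp(2\sum_{t\in T,\,1\le t\le r}1/t)\,dr=\infty$, and the error tolerance cannot be relaxed to a fixed $\epsilon$. The third result characterizes the product sets on which linearity suffices, and shows that the critical density for periodic sets in dimension $n$ is $1/(n2^n)$.

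## I. Introduction

Let $U\in\mathbb R_+^n$ be a random vector of intensities, observed through conditionally independent Poisson counts $Y\in\mathbb Z_+^n$. This paper concerns the identity
$$\mathbb E[U|Y=y]=Hy+c. \tag{1}$$
Dytso, Fauß and Poor [1, Theorem 1] proved that a non-degenerate $U$ satisfies (1) at all $y\in\mathbb Z_+^n$ exactly when its coordinates are independent gamma variables. We ask at which points (1) has to hold, and how accurately, for this conclusion to follow.

Characterizations of this kind come from the theory of conjugate priors. Johnson [2] treated the scalar Poisson model. Diaconis and Ylvisaker [3] treated exponential families with $H$ a multiple of the identity, and Chou [4] added further discrete families. Dytso and Poor [5] included dark current in the scalar model, and [1] allowed an arbitrary matrix $H$. See [6] for other regression functions and [7] for the conditional median. To our knowledge, the existing Poisson characterizations all prescribe the estimator at every count. Then (1) is a recursion that determines the law of $Y$. When counts are omitted, the recursion breaks at each gap.

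We cross the gaps by analytic continuation in the count. The resulting condition is the one in Fuchs's theorem [8] on the completeness of the functions $s^{a_k}e^{-s}$; see also [9]. Our converse uses that theorem directly. The direct part uses a growth lemma in the tradition of Fuchs [8], [10] and Malliavin [11]. We prove the lemma in the form needed, but claim no priority for it. The mean-square stability question of [1, Theorem 2] is separate and is not addressed here.

Section II fixes the model and Section III states the results. Sections IV–VI contain the proofs. Section VII discusses the intensity matrix, dark current and Gaussian noise. The growth lemma is proved in the Appendix.

*Notation.* For non-negative vectors, $|y|=\sum_i y_i$, $y!=\prod_i y_i!$ and $u^y=\prod_i u_i^{y_i}$, with $0^0=1$. We call $|y|$ the *total count*. The $i$-th unit vector is $\mathbf 1_i$, and $\|\cdot\|$ is the Euclidean norm. The gamma law with rate $\alpha$ and shape $\theta$ is $\mathsf{Gam}(\alpha,\theta)$. The symbol $Z_\theta$ denotes a $\mathsf{Gam}(1,\theta)$ variable. A random vector is *non-degenerate* if it is not supported on an affine hyperplane.

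## II. Poisson Noise Model

We write $Y=\mathcal P(U)$ when
$$P_{Y|U}(y|u)=\frac{u^y e^{-|u|}}{y!},\qquad y\in\mathbb Z_+^n,\ u\in\mathbb R_+^n .$$
No moment assumption is made on $U$. The parametrization $U=AX+\lambda$ is postponed to Section VII.

Put $m(y)=\mathbb E[U^ye^{-|U|}]=y!P_Y(y)$. Bayes' rule gives the Good–Robbins formula $\mathbb E[U_i|Y=y]=m(y+\mathbf 1_i)/m(y)$ when $m(y)>0$. Given $H=(h_{ij})\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, write $\mu(y)=Hy+c$ and define the *residual* $R(y)\in\mathbb R^n$ by
$$R_i(y)=m(y+\mathbf 1_i)-\mu_i(y)m(y).$$
If $P_Y(y)>0$, then
$$R(y)=y!\,P_Y(y)\big(\mathbb E[U|Y=y]-Hy-c\big). \tag{2}$$
If $P_Y(y)=0$, then $R(y)=0$.

## III. Main Results

We answer three questions.

1. Which total counts have to be examined in (1), and how many points of each total count are needed?
2. How large an error in (1) still forces exact linearity?
3. How sparse can the examined set be if it is a product set or a periodic set?

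Theorems 1 and 2 answer the first two questions, and Theorem 3 answers the third.

**Definition 1.** A set $S\subset\mathbb Z_+^n$ is *determining* if, for every prior and every $(H,c)$, the vanishing of $R$ on $S$ implies its vanishing on $\mathbb Z_+^n$.

**Definition 2.** A set $T\subset\mathbb Z_+$ is *thick* if
$$\int_1^\infty\frac{\psi_T(r)}{r^2}\,dr=\infty,\qquad \psi_T(r)=\exp\Big(2\sum_{t\in T,\ 1\le t\le r}\frac1t\Big).$$

Shifts and finite changes alter $\log\psi_T$ by a bounded amount, so they preserve thickness. A periodic set of density $d$ has $\psi_T(r)\asymp r^{2d}$, so it is thick exactly when $d\ge1/2$.

**Definition 3.** A vector $U$ is *block gamma* if $[1:n]$ splits into a possibly empty set $D$ and blocks $B_1,\dots,B_p$, $p\ge0$, such that:

- $U_i$ is constant for $i\in D$;
- $U_i=a_iG_l$ for $i\in B_l$, where $a_i>0$ and $G_1,\dots,G_p$ are independent gamma variables.

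By rescaling, we always take $G_l\sim\mathsf{Gam}(1-\sum_{i\in B_l}a_i,\theta_l)$. Given $Y=y$, the $G_l$ are then independent with laws $\mathsf{Gam}(1,\theta_l+\sum_{j\in B_l}y_j)$. Hence
$$\mathbb E[U_i|Y=y]=a_i\Big(\theta_l+\sum_{j\in B_l}y_j\Big),\qquad i\in B_l. \tag{3}$$

### A. Sufficient Conditions for Linearity

**Theorem 1.** *Let $T\subset\mathbb Z_+$ be thick, with $0\in T$. There is a set $S_T\subset\mathbb Z_+^n$, consisting of exactly one point of total count $t$ for each $t\in T$, such that the following are equivalent for every prior and every $(H,c)$:*

*(a) $R(0)=0$, and $\|R(y)\|^{1/|y|}\to0$ as $|y|\to\infty$ in $S_T$;*

*(b) $\mathbb E[U|Y]=HY+c$ almost surely.*

*Moreover, (b) holds for some $(H,c)$ if and only if $U$ is block gamma. In particular, if $U$ is non-degenerate and (a) holds, then $H$ is diagonal, $0<h_{ii}<1$, $c_i>0$, and*
$$P_U=\prod_{i=1}^n\mathsf{Gam}\Big(\frac{1-h_{ii}}{h_{ii}},\frac{c_i}{h_{ii}}\Big).$$

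By (2), condition (a) holds if (1) is exact at $y=0$ and its error on $S_T$ is $O(\epsilon^{|y|}/y!)$ for every $\epsilon>0$.

Theorem 1 of [1] assumes exact linearity at all $\binom{N+n}{n}$ points with $|y|\le N$, for every $N$. With $T=2\mathbb Z_+$, the theorem above uses $\lfloor N/2\rfloor+1$ of these points, whatever the dimension.

### B. Sharpness of Theorem 1

**Theorem 2.** *Let $f_0$ be a product gamma density with conditional mean $Hy+c$, and let $\delta>0$.*

*(a) If $T$ is not thick, there is a density $f$ that is not product gamma, satisfies $|f/f_0-1|\le\delta$, and satisfies (1) at every $y$ with $|y|\in T$.*

*(b) For every $\epsilon>0$, there is a density $f$ that is not product gamma, satisfies $|f/f_0-1|\le\delta$, satisfies (1) at $y=0$, and has*
$$\|\mathbb E[U|Y=y]-Hy-c\|\le\frac{\epsilon^{|y|}}{|y|!}\qquad\text{for all } y\in\mathbb Z_+^n .$$

*(c) The equal mixture of $f_0$ and a point mass at $0$ satisfies (1) at every $y\ne0$.*

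Thus **$T$ is the set of total counts of some determining set if and only if $T$ is thick and contains $0$.** One well-chosen point of each even total count suffices, whereas all points with total count divisible by three do not.

A set of upper density below $1/2$ has $\psi_T(r)=O(r^\gamma)$ for some $\gamma<1$, so it is not thick. Every determining set therefore satisfies
$$\limsup_{N\to\infty}\frac{\#\{y\in S:|y|\le N\}}{N}\ge\frac12,$$
and Theorem 1 attains this bound. Part (b) gives $\|R(y)\|\le\epsilon^{|y|}$, so the limit $0$ in Theorem 1(a) cannot be replaced by any positive upper bound.

### C. Product Sets and Periodic Sets

Call $S$ *periodic* if $S=S_0+L\mathbb Z_+^n$ for some integer $L\ge1$ and some $S_0\subset[0:L-1]^n$. Its density is $\#S_0/L^n$.

**Theorem 3.**

*(a) A product $S_1\times\dots\times S_n$ is determining if and only if every $S_i$ is thick and contains $0$.*

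*(b) The infimum of the densities of periodic determining sets in $\mathbb Z_+^n$ is $1/(n2^n)$.*

By (a), the least density of a periodic determining product set is $2^{-n}$. Part (b) gains a further factor of $n$ because (1) consists of $n$ equations for the single function $m$.

## IV. Proof of Theorem 1

### A. Propagation Along a Ray

The following lemma is proved in the Appendix. Throughout, $x=\operatorname{Re}z$.

**Lemma 1.** *Let $T\subset\{1,2,\dots\}$ be thick. Let $F$ be analytic on $x>0$, with $|F(z)|\le(b(1+x))^x$ for some $b\ge1$. If $\limsup_{t\in T}|F(t)|^{1/t}\le\rho_0<\infty$, then $|F(z)|\le\rho_0^{\,x}$ on $x>0$. In particular, $F\equiv0$ if $\rho_0=0$.*

A *ray* is a set $\{v+t\mathbf 1_j:t=1,2,\dots\}$ with $v\in\mathbb Z_+^n$ and $v_j=0$.

**Lemma 2.** *Let $W$ be a real random variable with $\mathbb E[|W|e^{-|U|/2}]<\infty$, let $\ell$ be an affine function, and put*
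$$\Phi(y)=\mathbb E\big[(W-\ell(y))U^ye^{-|U|}\big].$$

*(a) If $v_j=0$ and $|\Phi(v+t\mathbf 1_j)|^{1/t}\to0$ along a thick set of $t$, then $\Phi$ vanishes on the whole ray.*

*(b) If $\Phi$ vanishes on a product of thick sets that all contain $0$, then $\Phi\equiv0$.*

Each $R_i$ has this form, with $W=U_i$ and $\ell=\mu_i$.

*Proof.* For $x>0$, set
$$F(z)=\mathbb E\big[(W-\ell(v+z\mathbf 1_j))\,U^vU_j^z\,e^{-|U|};\ U_j>0\big].$$
We have $u^xe^{-u/2}\le(2x/e)^x\le(1+x)^x$ for $u\ge0$, and $|1+z|\ge\max(1,|z|)$. Hence $F$ is analytic by dominated convergence, and for some constant $C$,
$$|F(z)|\le C|1+z|(1+x)^x .$$
Also $F(t)=\Phi(v+t\mathbf 1_j)$ for integers $t\ge1$. Lemma 1, applied to $F(z)/(C(1+z))$, proves (a). For (b), use (a) to replace the factors of the product by $\mathbb Z_+$ one at a time. ∎

### B. Construction of $S_T$

We first split $T\setminus\{0\}$ into infinitely many thick sets. Every tail of $T$ is thick. We can therefore choose integers $0=N_0<N_1<\cdots$ so that the pieces $T_k=T\cap(N_{k-1},N_k]$ satisfy
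$$\int_1^{N_k}\psi_{T_k}(r)\,r^{-2}\,dr\ge k .$$
Since $\psi_T$ increases with the set $T$, any union of infinitely many pieces is thick.

There are countably many rays. Assign each piece to a ray so that every ray receives infinitely many pieces. Suppose $t$ lies in a piece assigned to the ray given by $(v,j)$. If $t>|v|$, put $y(t)=v+(t-|v|)\mathbf 1_j$. Otherwise put $y(t)=t\mathbf 1_1$. Let $y(0)=0$ and $S_T=\{y(t):t\in T\}$. Then $|y(t)|=t$.

For every ray, the set $\{s\ge1:v+s\mathbf 1_j\in S_T\}$ contains a shifted tail of a thick set, so it is thick. Under condition (a), Lemma 2 shows that $R$ vanishes on every ray. The rays cover $\mathbb Z_+^n\setminus\{0\}$, and $R(0)=0$. Thus $R\equiv0$, which is (b). The converse is immediate.

### C. Conditions on $H$ and $c$

**Lemma 3.** *Suppose that no $U_i$ vanishes almost surely, and that $R(y)=0$ for $|y|\le2$. Then, for all $i,j$ and all $y\in\mathbb Z_+^n$,*
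$$h_{ij}\mu_j(y)=h_{ji}\mu_i(y), \tag{4}$$
$$R_j(y+\mathbf 1_i)+\mu_j(y+\mathbf 1_i)R_i(y)=R_i(y+\mathbf 1_j)+\mu_i(y+\mathbf 1_j)R_j(y). \tag{5}$$

*Proof.* The left side of (5) equals $m(y+\mathbf 1_i+\mathbf 1_j)-\mu_j(y+\mathbf 1_i)\mu_i(y)m(y)$. Subtracting the same expression with $i$ and $j$ exchanged shows that the two sides of (5) differ by
$$m(y)\big(h_{ij}\mu_j(y)-h_{ji}\mu_i(y)\big).$$
At $y=0,\mathbf 1_1,\dots,\mathbf 1_n$, both sides of (5) vanish and $m(y)>0$. So the affine identity (4) holds at these $n+1$ points, and hence everywhere. This gives (5). ∎

Now assume $R\equiv0$. If $U_i=0$ almost surely, then $Y_i=0$ almost surely, so we may put $i$ in $D$ and delete that coordinate. After these deletions, $c_i=m(\mathbf 1_i)/m(0)>0$. Also $m(t\mathbf 1_j)>0$ for all $t$, so $\mu_i(t\mathbf 1_j)\ge0$ for all $t$. Thus $h_{ij}\ge0$.

Put $\kappa_{ij}=h_{ij}/c_i$, so that $\mu_i(y)=c_i(1+(\kappa y)_i)$. At $y=0$, identity (4) says that $\kappa$ is symmetric. For general $y$, it then says that rows $i$ and $j$ of $\kappa$ coincide whenever $\kappa_{ij}>0$.

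Put the indices of the zero rows in $D$. On the remaining indices, the relation $\kappa_{ij}>0$ is symmetric, and it is reflexive and transitive by the equality of rows. On each equivalence class $B_l$, the matrix $\kappa$ is symmetric with equal rows. It is therefore a positive constant there, which we write as $1/\theta_l$. With $a_i=c_i/\theta_l$ for $i\in B_l$, we obtain
$$\mu_i(y)=c_i\quad(i\in D),\qquad \mu_i(y)=a_i\Big(\theta_l+\sum_{j\in B_l}y_j\Big)\quad(i\in B_l).$$

### D. Identification of the Prior

Let $V_i=c_i$ for $i\in D$ and $V_i=a_iZ_{\theta_l}$ for $i\in B_l$, with different blocks independent. Then $\mathbb E[V^{y+\mathbf 1_i}]=\mu_i(y)\mathbb E[V^y]$. The function $m$ obeys the same recursion, so $m(y)/m(0)=\mathbb E[V^y]$ for all $y$.

The laws $e^{-|u|}P_U(du)/m(0)$ and $P_V$ thus have the same moments. Both have an exponential moment, so they coincide. Hence $P_U(du)\propto e^{|u|}P_V(du)$. Finiteness of this measure forces $\sum_{i\in B_l}a_i<1$ for every $l$, and $U$ is block gamma. The converse is (3).

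Finally, a block gamma vector is non-degenerate only if $D$ is empty and all blocks are singletons. In that case (3) gives $h_{ii}=a_i$ and $c_i=a_i\theta_i$. ∎

## V. Proof of Theorem 2

Let $f_0$ be the density of $\prod_i\mathsf{Gam}(1/h_i-1,\theta_i)$, so that $\mu_i(y)=h_i(y_i+\theta_i)$. For a bounded continuous function $q$ on $\mathbb R_+^n$, define
$$Q(y)=\mathbb E\big[q(Z_{\theta_1+y_1},\dots,Z_{\theta_n+y_n})\big],$$
where the gamma variables are independent.

**Lemma 4.** *Let $q$ be real, bounded, continuous and non-constant, and let $\eta>0$ satisfy $\eta\sup|q|\le1/2$. The probability density*
$$f_\eta(u)\propto f_0(u)\big(1+\eta\,q(u_1/h_1,\dots,u_n/h_n)\big)$$
*is not block gamma, and $f_\eta/f_0\to1$ uniformly as $\eta\to0$. Under $f_\eta$,*
$$\mathbb E[U_i|Y=y]-\mu_i(y)=\eta\,\mu_i(y)\,\frac{Q(y+\mathbf 1_i)-Q(y)}{1+\eta Q(y)}. \tag{6}$$

*Proof.* Let $m_0$ be the function $m$ for the prior $f_0$. Under $f_0$, given $Y=y$, the variables $U_i/h_i$ are independent with laws $\mathsf{Gam}(1,\theta_i+y_i)$. So under $f_\eta$ we have $m(y)\propto m_0(y)(1+\eta Q(y))$, which gives (6).

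A block gamma law with a density is product gamma. The ratio of two product gamma densities is bounded away from $0$ and $\infty$ only if it is constant, whereas $f_\eta/f_0$ is bounded in this way and is not constant. The uniform convergence follows from the boundedness of $q$. ∎

Let $\theta=\sum_i\theta_i$. For a real nonzero $\varphi\in L^1(0,\infty)$, take $q(v)=\int_0^{|v|}\varphi(s)\,ds$. Then $Q(y)=\int_0^\infty\varphi(s)\,\mathbb P[Z_{|y|+\theta}>s]\,ds$. Since $\mathbb P[Z_{a+1}>s]-\mathbb P[Z_a>s]=s^ae^{-s}/\Gamma(a+1)$, we get, for every $i$,
$$Q(y+\mathbf 1_i)-Q(y)=\frac1{\Gamma(|y|+\theta+1)}\int_0^\infty s^{|y|+\theta}e^{-s}\varphi(s)\,ds. \tag{7}$$

*Part (a).* We use the following result of [8], which is also stated in [9, Sec. 1].

> **Fuchs's theorem.** Let $0<a_1<a_2<\cdots$ with $\inf_k(a_{k+1}-a_k)>0$. The functions $s^{a_k}e^{-s}$ are complete in $L^2(0,\infty)$ if and only if $\int_1^\infty r^{-2}\exp(2\sum_{a_k<r}1/a_k)\,dr=\infty$.

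Adding the powers of two to $T$ does not make it thick, so we may assume that $T$ is infinite. For the exponents $t+\theta$, $t\in T$, twice the sum in Fuchs's theorem differs from $\log\psi_T(r)$ by a bounded amount. The system is therefore incomplete. After a dilation, we obtain a real nonzero $g\in L^2(0,\infty)$ with
$$\int_0^\infty s^{t+\theta}e^{-2s}g(s)\,ds=0,\qquad t\in T.$$
Take $\varphi(s)=e^{-s}g(s)$, which is integrable by the Cauchy–Schwarz inequality. Then (7) vanishes whenever $|y|\in T$. Lemma 4 with small $\eta$ proves (a).

*Part (b).* Choose $\varphi\ne0$ supported in $[0,\epsilon/2]$, with $\int s^\theta e^{-s}\varphi(s)\,ds=0$. Then (1) holds at $y=0$. For $t=|y|$ we have $\sum_i\mu_i(y)\le t+\theta$, so (6) and (7) give
$$\|\mathbb E[U|Y=y]-\mu(y)\|\le\frac{2\eta\|\varphi\|_1(\epsilon/2)^{t+\theta}}{\Gamma(t+\theta)}.$$
The sequence $t!/(2^t\Gamma(t+\theta))$ is bounded. So for small $\eta$, the right side is at most $\epsilon^t/t!$ for all $t$.

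*Part (c).* The mixture has $m(y)=m_0(y)/2$ for all $y\ne0$. At these points the ratios $m(y+\mathbf 1_i)/m(y)$ are unchanged. ∎

## VI. Proof of Theorem 3

### A. Product Sets

Sufficiency is Lemma 2(b). Suppose that some $S_j$ is not thick or omits $0$. Take $U_j$ from the scalar case of Theorem 2(a) or 2(c), and take the other coordinates gamma, with all coordinates independent. Then (1) holds on the product, but $U$ is not block gamma. By Theorem 1, the product is not determining.

### B. Periodic Sets of Density Below $1/(n2^n)$

Let $S=S_0+L\mathbb Z_+^n$ have density below $1/(n2^n)$. By doubling the period if necessary, we may assume that $L$ is even. Then
$$n\cdot\#S_0<(L/2)^n. \tag{8}$$
Fix $0<\gamma<\sin(\pi/L)$, and let
$$\mathcal W=\Big\{\gamma\exp\Big(\mathrm i\pi\Big(\frac{2k+1}L-\frac12\Big)\Big):0\le k<L/2\Big\}.$$
These $L/2$ numbers have the same $L$-th power, and each satisfies $\operatorname{Re}(1/w)>1$.

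Fix a product gamma prior as in Section V. For $w\in\mathcal W^n$, put
$$q_w(v)=\prod_{i=1}^n w_i^{-\theta_i}e^{-(1/w_i-1)v_i},$$
using principal powers. These functions are linearly independent and tend to zero at infinity. The formula $\mathbb E[e^{-sZ_a}]=(1+s)^{-a}$ shows that the function $Q$ associated with $q_w$ is $w^y$.

Consider $q=\sum_w\beta_wq_w$, for which $Q(y)=\sum_w\beta_ww^y$. By (8), there is a nonzero coefficient vector $\beta$ solving the homogeneous equations
$$Q(y+\mathbf 1_i)=Q(y),\qquad y\in S_0,\ i\in[1:n].$$
Translation by $L\mathbf 1_j$ multiplies $Q$ by a constant, so these equations hold on all of $S$.

At least one of $\operatorname{Re}q$ and $\operatorname{Im}q$ is nonzero. It is non-constant because it tends to zero at infinity, and its associated function satisfies the same equations. Lemma 4 now gives a prior that satisfies (1) on $S$ and is not block gamma. Thus $S$ is not determining.

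### C. Periodic Sets of Density Close to $1/(n2^n)$

For $n=1$, take the even numbers. Let $n\ge2$, and let $L$ be a multiple of $2n$. Define
$$I=\{t\in\mathbb Z_+:t\bmod L\in[1:L/2]\},\qquad I'=\{t\in\mathbb Z_+:t\bmod L\in[0:L/2]\},$$
$$\Lambda=\Big\{v\in(I')^{n-1}:\sum_{k=1}^{n-1}kv_k\equiv0\pmod n\Big\},$$
$$S=(\Lambda\times2\mathbb Z_+)\ \cup\ \{y:\ y_j\bmod L\in\{0,1\}\text{ for some }j\}.$$
The set $S$ is periodic. To count $\Lambda$, fix $v_2,\dots,v_{n-1}$ and note that $v_1$ is then determined modulo $n$. The density of $S$ is thus at most
$$\frac12\Big(\frac1{2n}+\frac1L\Big)\Big(\frac12+\frac1L\Big)^{n-2}+\frac{2n}L,$$
which tends to $1/(n2^n)$ as $L\to\infty$.

Suppose that $R=0$ on $S$. The set $S$ contains all coordinate hyperplanes and all $y$ with $|y|\le2$. If some $U_j$ vanishes almost surely, then $S$ contains the support of $Y$, so $R\equiv0$. Otherwise Lemma 3 applies, and we argue in four steps.

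1. By Lemma 2(a) in the last coordinate, $R=0$ on $\Lambda\times\mathbb Z_+$.
2. For $y\in\Lambda\times\mathbb Z_+$ and $i<n$, identity (5) with $j=n$ gives $R_n(y+\mathbf 1_i)=0$.
3. Let $v\in I^{n-1}$, and let $i\in[0:n-1]$ be the residue of $\sum_kkv_k$ modulo $n$. Then $v\in\Lambda$ if $i=0$, and $v-\mathbf 1_i\in\Lambda$ otherwise. So $R_n$ vanishes on $I^{n-1}\times\mathbb Z_+$. It also vanishes on the coordinate hyperplanes, hence on $(I\cup\{0\})^{n-1}\times\mathbb Z_+$. Since $I$ is thick, Lemma 2(b) gives $R_n\equiv0$.
4. Identity (5) now reads $R_i(y+\mathbf 1_n)=\mu_n(y+\mathbf 1_i)R_i(y)$. Since $R_i=0$ when $y_n=0$, induction gives $R_i\equiv0$.

Thus $S$ is determining. ∎

## VII. Concluding Remarks

We turn to the model $Y=\mathcal P(AX+\lambda)$, with input $X\in\mathbb R_+^n$, intensity matrix $A\in\mathbb R_+^{k\times n}$ and dark current $\lambda\in\mathbb R_+^k$. No rank condition is imposed on $A$.

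**Corollary 1.** *Let $X$ be integrable, put $U=AX+\lambda$, and let $S_T\subset\mathbb Z_+^k$ be the set constructed in Section IV-B. The following are equivalent:*

*(a) $\mathbb E[X|Y=y]$ agrees with an affine function at all $y\in S_T$ with $P_Y(y)>0$;*

*(b) $\mathbb E[X|Y]$ is almost surely affine in $Y$;*

*(c) $U$ is block gamma, and $\mathbb E[X|U]$ is almost surely affine in $U$.*

*In this case $\lambda_i=0$ for every non-constant $U_i$.*

*Proof.* The argument of Section IV-B, with $W=X_i$ in Lemma 2, shows that (a) implies (b). Condition (c) implies (a) by (3) and the identity $\mathbb E[X|Y]=\mathbb E[\mathbb E[X|U]\,|\,Y]$.

Assume (b). Then $\mathbb E[U|Y]$ is affine, so $U$ is block gamma. The posterior law of $U$ depends on $y$ only through the block sums $\sum_{j\in B_l}y_j$, and hence so does $\mathbb E[X|Y=y]$. Being affine, it is an affine function of these sums. By (3), there is then an affine map $\ell$ with $\mathbb E[X-\ell(U)|Y]=0$.

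It follows that all moments of the vector measure
$$\big(\mathbb E[X|U=u]-\ell(u)\big)e^{-|u|}P_U(du)$$
vanish. Its total variation has an exponential moment, so the measure is zero. This proves (c). Finally, $U_i\ge\lambda_i$, and a gamma variable has essential infimum $0$. ∎

### A. Non-Zero Dark Current

It is known that dark current prevents exact linearity [1], [5]. In the scalar case, Lemma 1 gives the sharp exponential rate of the unavoidable residual.

**Proposition 1.** *Let $U\ge\lambda>0$ be scalar and non-constant. For all $h,c\in\mathbb R$ and every thick $T$,*
$$\limsup_{t\in T}|R(t)|^{1/t}\ge\lambda .$$
*Equality holds if $U-\lambda$ is exponential with rate $\alpha$ and $h=c=1/(1+\alpha)$.*

*Proof.* The function $F(z)=\mathbb E[(U-hz-c)U^ze^{-U}]$ is entire and equals $R$ on $\mathbb Z_+$. For $x\le0$, it satisfies $|F(z)|\le C(1+|z|)\lambda^x$. Suppose the upper limit is $\rho<\lambda$. Applying Lemma 1 as in the proof of Lemma 2 gives $|F(z)|\le C|1+z|\rho^x$ for $x>0$.

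By Liouville's theorem, $\lambda^{-z}F(z)$ is a polynomial. It tends to zero along the positive axis, so $F\equiv0$. By Theorem 1, $U$ is gamma or constant, which is a contradiction.

For the exponential prior, integration by parts gives $R(t)=\alpha he^{-\lambda}\lambda^{t+1}$. ∎

### B. The Shape of $A$

Corollary 1 extends and qualifies [1, Corollary 1]. For $k>n$, linearity can hold without a product law. If $X\sim\mathsf{Gam}(\alpha,\theta)$ and $A=(1,1)^{\mathsf T}$, then $\mathbb E[X|Y]=(\theta+Y_1+Y_2)/(\alpha+2)$.

For $k<n$, a gamma law for $AX$ is not sufficient. Take $A=(1,1)$ and $X=(\min(G,1),\,G-\min(G,1))^{\mathsf T}$ with $G$ gamma. Then $AX=G$, but $\mathbb E[X|AX]$ is not affine.

### C. Comparison with Gaussian Noise

In standard scalar Gaussian noise, linearity on a lattice $d\mathbb Z$ never forces a Gaussian prior, however small $d>0$ is. To see this, multiply the $\mathcal N(0,\sigma^2)$ density by $1+\frac12\cos(\omega u)$ and normalize. Cosine-modulated Gaussian priors also appear, for other losses, in [12].

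With $h=\sigma^2/(1+\sigma^2)$, the output density is multiplied by a constant times $1+\frac12e^{-\omega^2h/2}\cos(\omega hy)$. By Tweedie's formula, the conditional mean equals $hy$ wherever $\sin(\omega hy)=0$. The choice $\omega=\pi/(hd)$ gives linearity on $d\mathbb Z$. In Poisson noise, by contrast, spacing two is determining and spacing three is not.

Two questions remain open for $n\ge2$: a criterion for an arbitrary set to be determining, and whether the infimum in Theorem 3(b) is attained.

## Appendix: Proof of Lemma 1

We begin with an estimate on the half-disc $\mathcal D=\{z:|z|<1,\ x>0\}$.

**Lemma 5.** *Let $0<\xi\le0.1$. Let $w\ge0$ be superharmonic on $\mathcal D$, with $w\ge1$ on the segment $\{\xi+\mathrm i\tau:0.4\le\tau\le0.6\}$. Then $w(z)\ge x/(20\pi)$ for $z\in\mathcal D$ with $|z|\le0.2$.*

*Proof.* For $\zeta$ on the segment, the Green function of $\mathcal D$ is, by reflection,
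$$\mathcal G(z,\zeta)=\tfrac12\log\Big(1+\frac{4x\xi}{p}\Big)-\tfrac12\log\Big(1+\frac{4x\xi}{p'}\Big),\qquad p=|z-\zeta|^2,\quad p'=|1-z\bar\zeta|^2 .$$
Let $v(z)=\xi^{-1}\int_{0.4}^{0.6}\mathcal G(z,\xi+\mathrm i\tau)\,d\tau$. The first term of $\mathcal G$ has integral $2\pi\min(x,\xi)$ over $\tau\in\mathbb R$, so $v\le2\pi$. The function $v$ is harmonic off the segment and tends to zero on $\partial\mathcal D$. The minimum principle gives $w\ge v/(2\pi)$.

For $|z|\le0.2$, we have
$$p'-p=(1-|z|^2)(1-|\zeta|^2)\ge\tfrac12,\qquad p'+4x\xi=|1+z\zeta|^2\le1.3 .$$
Therefore
$$\mathcal G(z,\zeta)=\frac12\int_p^{p'}\frac{4x\xi\,ds}{s(s+4x\xi)}\ge\frac{x\xi}2 ,$$
and $v(z)\ge x/10$. ∎

We now prove Lemma 1. Write $\psi=\psi_T$, $r=|z|$ and
$$\Omega=\{z:x>0,\ \operatorname{dist}(z,T)\ge1/3\}.$$
Thickness implies $\psi(r)\to\infty$. Since $T$ consists of integers,
$$\psi(s)\le\psi(r)\le(er/s)^2\psi(s),\qquad0<s\le r. \tag{9}$$
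Fix $\rho>\rho_0$, and choose $M\ge1$ with $|F(t)|\le M\rho^t$ on $T$.

**Step 1: Fuchs's product.** Let
$$J(z)=\prod_{t\in T}\frac{t-z}{t+z}\,e^{2z/t}.$$
We verify the classical estimates for this product. There is an absolute constant $C_0\ge1$ such that
$$\Big(\frac{\psi(r)}{C_0}\Big)^x\le|J(z)|\le(C_0\psi(r))^x\quad(z\in\Omega),\qquad |J'(t)|\ge\Big(\frac{\psi(t)}{C_0}\Big)^t\quad(t\in T). \tag{10}$$

A factor with $t>2r$ has logarithm $-2\sum_{k\ge1}(z/t)^{2k+1}/(2k+1)$. This shows that the product converges locally uniformly. Since $|\operatorname{Re}z^{2k+1}|\le(2k+1)r^{2k}x$, the real part of this logarithm is at most $8xr^2/(3t^3)$ in absolute value. These bounds sum to at most $x$ over the integers $t>2r$.

The product of the remaining factors has modulus $\psi(2r)^xe^{-\Delta}$, where
$$\Delta=\frac12\sum_{t\in T,\ t\le2r}\log\Big(1+\frac{4tx}{|t-z|^2}\Big)\ge0 .$$
If $x\le r/2$, then $|t-z|^2\ge3r^2/4$, so $\Delta\le11x$. Now let $x>r/2$ and $z\in\Omega$. The $k$-th nearest point of $T$ to $z$ is at distance at least $\max\{1/3,(k-1)/2\}\ge k/4$. Hence
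$$\Delta\le\frac12\int_0^\infty\log\Big(1+\frac{128r^2}{s^2}\Big)ds=\frac\pi2\sqrt{128}\,r\le36x .$$
Together with (9), this proves the bounds on $|J|$.

At $z=t\in T$, the same estimates apply after removing $(t-z)/(t+z)$. The derivative of that fraction at $t$ has modulus $1/(2t)\ge2^{-t}$. This proves the bound on $|J'(t)|$.

**Step 2: Removing the poles of $F/J$.** For $K>0$, define
$$P_K(z)=\sum_{t\in T}\frac{F(t)K^{z-t}}{J'(t)(z-t)},\qquad N(K)=1+3\sum_{t\in T}\frac{|F(t)|K^{-t}}{|J'(t)|}.$$
By (10) and $\psi(t)\to\infty$,
$$N(K)\le1+3M\sum_{t\in T}\Big(\frac{C_0\rho}{K\psi(t)}\Big)^t<\infty. \tag{11}$$
So $P_K$ is meromorphic, has the same principal parts as $F/J$, and satisfies $|P_K(z)|\le(N(K)-1)K^x$ on $\Omega$. The function $g=(F/J-P_K)/N(K)$ is therefore analytic on $x>0$. With $b_1=C_0b$,
$$|g(z)|\le\max\Big\{K,\frac{b_1(1+x)}{\psi(r)}\Big\}^x,\qquad z\in\Omega. \tag{12}$$

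**Step 3: Using thickness.** We claim that
$$|g(z)|\le(eK)^x\qquad(x>0). \tag{13}$$
For $k\ge1$, let $r_k=5^k/2$ and $\sigma_k=\sup_{z\in r_k\mathcal D}x^{-1}\log|g(z)|$. The sequence $\sigma_k$ is non-decreasing. If (13) fails, then $e^{\sigma_k}>eK$ for all large $k$.

The open right semicircle of radius $r_k$ lies in $\Omega$, because $r_k$ is a half-integer. By (12), $\limsup|g|\le1$ at each point of the imaginary axis. Apply the maximum principle on $r_k\mathcal D$ to $g(z)\beta^{-z}$, where $\beta=\max\{K,2b_1r_k/\psi(r_k)\}$. It gives $e^{\sigma_k}\le\beta$. Thus, for all large $k$,
$$eK<e^{\sigma_k}\le\frac{2b_1r_k}{\psi(r_k)}.$$

Set
$$\xi_k=\frac{e^{\sigma_k}\psi(r_{k-1})}{20b_1}.$$
Then $1\le\xi_k\le r_k/10$ for all large $k$. The segment $\{\xi_k+\mathrm i\tau:0.4r_k\le\tau\le0.6r_k\}$ lies in $\Omega$. On it,
$$\frac{b_1(1+x)}{\psi(r)}\le\frac{2b_1\xi_k}{\psi(r_{k-1})}=\frac{e^{\sigma_k}}{10}.$$
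Since also $K<e^{\sigma_k-1}$, inequality (12) gives $\log|g|\le(\sigma_k-1)\xi_k$ on the segment.

The function $w(z)=\sigma_kx-\log|g(z)|$ is therefore non-negative and superharmonic on $r_k\mathcal D$, and it is at least $\xi_k$ on the segment. Lemma 5, applied to $w(r_kz)/\xi_k$, gives $w(z)\ge\xi_kx/(20\pi r_k)$ on $r_{k-1}\mathcal D$. Hence $\sigma_{k-1}\le\sigma_k-\xi_k/(20\pi r_k)$, and
$$e^{-\sigma_{k-1}}-e^{-\sigma_k}\ge\frac{e^{-\sigma_k}\xi_k}{20\pi r_k}=\frac{\psi(r_{k-1})}{400\pi b_1r_k}.$$
Summed over large $k$, the left side telescopes to a finite number. The sum of the right side diverges, because $5\psi(r_k)/r_k\ge\int_{r_{k-1}}^{r_k}\psi(r)r^{-2}dr$ and $T$ is thick. This contradiction proves (13).

**Step 4: Choosing $K$.** By (10) and (13), for every $K>0$ and $z\in\Omega$,
$$|F(z)|\le|J(z)|\big(N(K)|g(z)|+|P_K(z)|\big)\le2N(K)\big(eKC_0\psi(r)\big)^x .$$
For a given $z$, take $K=2C_0\rho/\psi(r)$. If $t\le r$, then (9) gives $(\psi(r)/\psi(t))^t\le(er/t)^{2t}\le e^{2r}$. If $t>r$, then $(\psi(r)/\psi(t))^t\le1$. So (11) gives $N(K)\le4Me^{2r}$, and
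$$|F(z)|\le8Me^{2r}(2eC_0^2\rho)^x,\qquad z\in\Omega .$$
By the maximum principle, this bound extends to the excluded discs with a larger constant in place of $8M$.

Put $C_1=2e^3C_0^2$. The function $F(z)(C_1\rho)^{-z}$ has exponential type on $x>0$ and is bounded on the positive axis. By the growth hypothesis on $F$, its modulus has upper limit at most $1$ at each point of the imaginary axis. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded. The same principle in the half-plane then gives
$$|F(z)|\le(C_1\rho)^x\qquad(x>0). \tag{14}$$

**Step 5: Removing the constant.** The constant $C_1$ is absolute. By (14), for each integer $p\ge1$ the function $F^p$ satisfies the growth hypothesis of the lemma with $b=\max\{1,(C_1\rho)^p\}$. Also $|F(t)^p|\le M^p(\rho^p)^t$ on $T$. Applying (14) to $F^p$ gives $|F(z)|\le(C_1^{1/p}\rho)^x$. Letting $p\to\infty$ and then $\rho\downarrow\rho_0$ completes the proof. ∎
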